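# Random Utility Model Learning with Anchor Slates and Winner-Only Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A random utility model assigns random rewards to $K$ arms, and the arm with the highest reward in an offered slate wins. Without parametric assumptions, the best previous guarantee for learning the winning probabilities of all slates from observed winners is $\exp(\tilde O(\sqrt K))$ rounds, even for independent rewards. We determine whether independence makes this task polynomial. For arbitrary independent rewards, $K^{O(\log(1/\epsilon))}$ rounds suffice for $\ell_1$ error $\epsilon$ on every slate. We also prove a lower bound whose exponent matches up to a doubly logarithmic factor. The task is therefore polynomial at every fixed accuracy, but it is not polynomial in $K$ and $1/\epsilon$ jointly. The analysis has two ingredients: (i) a one-sided certificate that transfers measurements from an anchor slate to all slates of similar strength, and (ii) a quadratic certificate built from unions of anchors. The same algorithm learns mixtures of independent models with an exponent of optimal order at inverse-polynomial accuracy. It learns every random utility model in $\exp(\tilde O(K^{1/3}))$ rounds.

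## 1 Introduction

Predicting which option will be chosen from a menu is a basic task in recommendation, assortment planning and preference learning. The standard description is the random utility model (Thurstone, 1927; Block and Marschak, 1960). Each option receives a random reward, and the highest offered reward wins. The learner sees the winner but none of the rewards.

Consider independent rewards with continuous cumulative distribution functions (CDFs) $F_1,\ldots,F_K$. Arm $a$ wins a slate $S\ni a$ with probability
$$W_a(S)=\int\prod_{k\in S\setminus\{a\}}F_k(x)\,dF_a(x).$$
Only $K$ functions determine all $2^K-1$ winner distributions. This raises the question of whether polynomially many observed winners suffice to learn them. To our knowledge, the question has remained open.

Two obstacles arise. (i) The CDFs cannot be estimated, since no reward is observed. (ii) Small comparisons do not determine large ones. Consider the following independent arms, each uniform on its support:
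$$A:\{0\},\qquad B:\{-1,1\},\qquad C:\{-2,2\}.$$
Every pairwise winning probability equals $1/2$, as it does for three identical continuous arms. Yet the full slate has winning probabilities $(1/4,1/4,1/2)$.

We avoid estimating the CDFs. We instead measure winning probabilities near a few *anchor* slates and deduce lower bounds for other slates. Winning probabilities sum to one, so lower bounds that sum to at least $1-\epsilon$ certify their own accuracy. An uncertified slate becomes a new anchor.

We make the following contributions:

- We learn every independent model in $K^{O(\log(1/\epsilon))}$ rounds, with no assumption on densities, supports or tails (Theorem 8).
- We prove a lower bound of $K^{\Omega(\log(1/\epsilon)/\log\log(K/\epsilon))}$ for independent models (Theorem 2). At $\epsilon=1/K$, it rules out every algorithm that is polynomial in $K$ and $1/\epsilon$.
- We learn mixtures of $M$ independent models in $M^{O(1)}K^{O(\log(K/\epsilon))}$ rounds. For $\epsilon=1/K$ and $\log^2K\le M\le K^{\log K}$, the sample complexity is $K^{\Theta(\log K)}$.
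- For arbitrarily dependent rewards, we improve the known bound from $\exp(\tilde O(K^{1/2}))$ to $\exp(\tilde O(K^{1/3}))$.

## 2 Related Work

The closest work is by Chierichetti et al. (2024). They show that slates of size $\Theta(\sqrt K)$ are necessary and sufficient to approximate a general random utility model, and they obtain algorithms using $\exp(\tilde O(\sqrt K))$ samples. We improve this bound by choosing large slates adaptively. Chierichetti et al. (2018) study the reconstruction of general models and of mixtures of few rankings. Polynomial guarantees are also available under parametric assumptions such as the multinomial logit (Negahban et al., 2018).

Nonparametric results for independent arms use numerical information. Blum et al. (2015) observe winners but may insert a bid of known value. Cherapanamjeri et al. (2022) improve their bounds and also treat observed prices. Continuous $K$-max bandits reveal the winning reward (Chen et al., 2025). Our learner has neither reward values nor a known reference value.

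Our proofs use several established ideas. Low-degree approximation of unions goes back to Linial and Nisan (1990). One-sided polynomials and prefix decompositions appear in Bazzi (2009). Selecting anchors by their residuals is a form of the greedy reduced-basis method (Binev et al., 2011). Our argument for dependent rewards combines the shrinking-universe technique of Babai et al. (1986) with polynomial approximation. Related combinations give the exponent $1/3$ in quantum communication (Bottesch et al., 2015) and in agnostic learning (Diakonikolas et al., 2025). Our lower bound uses multilinear moment matching, as in Chen and Moitra (2019), and realizes it with independent rewards.

## 3 Problem Formulation

Let $K\ge2$, $\epsilon\in(0,1/2]$ and $\delta\in(0,1/3]$. A *model* is the law of a random vector $(R_1,\ldots,R_K)$ with almost surely distinct coordinates. It is *independent* if its coordinates are independent. It is an *$M$-mixture* if it is a mixture of at most $M$ independent models.

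In each round, the learner adaptively selects a nonempty slate $S\subseteq[K]$. A fresh reward vector is drawn, and only $\arg\max_{k\in S}R_k$ is revealed.

Let $Z_a=\{k:R_k>R_a\}$, and let $\mu_a$ be its law. For $S,z\subseteq[K]$, define
$$\chi_S(z)=\mathbb I(z\cap S=\emptyset),\qquad W_a(S)=\mu_a\chi_S,$$
where $\mu g$ denotes the expectation of $g$ under $\mu$. Thus $W_a(S)$ is the probability that $a$ wins $S\cup\{a\}$. We repeatedly use
$$\chi_A\chi_B=\chi_{A\cup B},\qquad \sum_{a\in S}W_a(S)=1\quad(S\ne\emptyset).$$

**Definition 1.** An algorithm *$(\epsilon,\delta)$-learns* a model in $T$ rounds if, with probability at least $1-\delta$, it stops within $T$ rounds and returns $\widehat W$ satisfying
$$\sum_{a\in S}|\widehat W_a(S)-W_a(S)|\le\epsilon\qquad\text{for every slate }S.$$

All implicit constants are absolute. We first state the lower bound.

**Theorem 2 (Lower bound on the number of rounds).** There are constants $C,K_0$ with the following property. Let $K\ge K_0$, and let $1\le m\le K^{1/8}$ be an integer. Each of the following tasks requires at least $K^{m/2}$ rounds:

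1. $(\epsilon,1/3)$-learning all independent models, when $\epsilon\le(m\log K)^{-Cm}$.
2. $(\epsilon,1/3)$-learning all $(m+1)^2$-mixtures, when $\epsilon\le C^{-m}$.

In part 1, take $m=\lfloor\log(1/\epsilon)/(2C\log\log(K/\epsilon))\rfloor$ and use $m\log K\le\log^2(K/\epsilon)$. For a suitable constant $C'$, this gives the lower bound
$$K^{\Omega(\log(1/\epsilon)/\log\log(K/\epsilon))}\qquad\text{for }e^{-K^{1/8}}\le\epsilon\le(\log K)^{-C'}.$$
In part 2, we may assume $C\ge e^2$ and take $m=\lfloor\log(1/\epsilon)/\log C\rfloor$. This gives $K^{\Omega(\log(1/\epsilon))}$ whenever $M\ge\log^2(1/\epsilon)$ and $e^{-K^{1/8}}\le\epsilon\le1/C$.

## 4 Proposed Estimation Procedure

We first define lower estimates that are valid for every model. We then give two sufficient conditions for them to be accurate.

### 4.1 Lower Estimates from Anchor Slates

With $C_1$ the constant in Lemma 10, set
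$$L=\lceil5\log(300/\epsilon)\rceil,\qquad d=(C_1+1)L,\qquad \Gamma=(7K)^d.$$
Given a family $\mathcal A\ni\emptyset$ of anchors, we measure the sets
$$\mathcal Q(\mathcal A)=\{(A\cup A')\triangle B:\ A,A'\in\mathcal A,\ |B|\le d\}.$$
Estimates $\widetilde W$ are *$\eta$-accurate* if $|\widetilde W_a(Q)-W_a(Q)|\le\eta$ for all $a\in[K]$ and $Q\in\mathcal Q(\mathcal A)$.

Let $\mathcal C_a$ contain all distributions $\nu$ on subsets of $[K]$ such that $|\nu\chi_Q-\widetilde W_a(Q)|\le\eta$ for every measured $Q$. Define
$$\widehat W_a(S)=\min_{\nu\in\mathcal C_a}\nu\chi_S,\tag{1}$$
with value $0$ if $\mathcal C_a$ is empty. A slate is *certified* if $\sum_{a\in S}\widehat W_a(S)\ge1-\epsilon$.

A function $g$ has *cost* at most $c$ if $g=\sum_{Q\in\mathcal Q(\mathcal A)}c_Q\chi_Q$ with $\sum_Q|c_Q|\le c$.

**Lemma 3 (Transfer).** Suppose the estimates are $\eta$-accurate. Then every certified slate has $\ell_1$ error at most $\epsilon$. Moreover, $|\nu g-\mu_ag|\le2\eta c$ for every $\nu\in\mathcal C_a$ and every $g$ of cost at most $c$.

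*Proof.* Since $\mu_a\in\mathcal C_a$, we have $\widehat W_a(S)\le W_a(S)$. The error on $S$ therefore equals $1-\sum_{a\in S}\widehat W_a(S)$. The second claim follows from $|\nu\chi_Q-\mu_a\chi_Q|\le2\eta$. ∎

### 4.2 Certification by a Similar Anchor

**Theorem 4 (Anchor certificate).** Suppose the model is an $M$-mixture and $L\le K$. For each arm $a$, the subsets of $[K]$ can be partitioned into $K^{O(ML)}$ classes, called *$a$-types*, with the following property.

Suppose the estimates are $\eta$-accurate with $\eta\le\epsilon/(4K\Gamma)$. If, for every $a\in S$, some anchor has the same $a$-type as $S$, then $S$ is certified.

*Proof Sketch.* A polynomial of degree $O(L)$ in $|Z_a\cap S|$ bounds $\chi_S$ from below. The bound is accurate when few arms of $S$ beat $a$, but it is very negative when many do. We multiply it by the indicator that at most $L$ arms of an anchor $A$ beat $a$. This removes the bad region when $A$ and $S$ have similar strength. Strength is monotone in $R_a$, so a few level crossings describe it. Appendix A.2 gives the full proof.

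### 4.3 Certification by a Span of Anchors

The second certificate is useful for large mixtures and for dependent rewards.

**Definition 5 (Width).** Let $\operatorname{wd}(\sigma)$ be the least $n$ such that, for each $a$, some $n$-dimensional subspace of $L^2$ lies within distance $\sigma$ of every variable $\chi_S(Z_a)$. The probability space may include latent variables.

Set
$$\sigma=\frac{\epsilon}{9K^2},\qquad N=\lceil7\operatorname{wd}(\sigma)\log(1/\sigma)\rceil.$$
For a list $\mathcal B=(A_1,\ldots,A_j)$ of sets, define the residual
$$\operatorname{res}_a(S\mid\mathcal B)=\min_{c\in\mathbb R^j}\Big\{\Big\|\chi_S-\sum_ic_i\chi_{A_i}\Big\|_{\mu_a}^2+\sigma^2\|c\|_2^2\Big\},$$
where $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm. The *prefixes* of $S$ are $S_k=S\cap[k]$ for $k\in[K]$.

**Theorem 6 (Span certificate).** Suppose the estimates are $\eta$-accurate with $\eta\le\sigma^2/(6N)$. Suppose that, for each $a\in S$, a list $\mathcal B_a$ of at most $N$ anchors satisfies $\operatorname{res}_a(S_k\mid\mathcal B_a)\le9\sigma^2$ for all $k$. Then $S$ is certified.

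*Proof.* Fix $a\in S$ and $\nu\in\mathcal C_a$. Let $w_k$ be the combination attaining the residual of $S_k$, and put $w_0=\chi_\emptyset$. Then $\|w_k-\chi_{S_k}\|_{\mu_a}\le3\sigma$. Its coefficient vector has Euclidean norm at most $3$, so $w_k$ has cost at most $3\sqrt N$.

Define
$$e_k=w_k-\chi_{S\cap\{k\}}w_{k-1}.$$
Since $\chi_{S_k}=\chi_{S\cap\{k\}}\chi_{S_{k-1}}$, we have $\|e_k\|_{\mu_a}\le6\sigma$. The function $e_k^2$ involves only sets $A\cup A'$ and $A\cup A'\cup\{k\}$, and it has cost at most $36N$. Lemma 3 gives
$$\|e_k\|_\nu^2\le36\sigma^2+12\sigma^2<49\sigma^2.$$

The pointwise identity
$$w_k-\chi_{S_k}=e_k+\chi_{S\cap\{k\}}(w_{k-1}-\chi_{S_{k-1}})$$
now yields $\|w_K-\chi_S\|_\nu\le7K\sigma$. Lemma 3 also gives $|\nu w_K-\mu_aw_K|\le\sigma$. Hence
$$\nu\chi_S\ge W_a(S)-(7K+4)\sigma\ge W_a(S)-\epsilon/K.$$
Minimize over $\nu$ and sum over $a\in S$. ∎

**Lemma 7 (Width bounds).** For $\sigma=\epsilon/(9K^2)$, every $M$-mixture satisfies
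$$\operatorname{wd}(\sigma)\le MK^{O(\log(K/\epsilon))},$$
and every model satisfies
$$\operatorname{wd}(\sigma)\le\exp\big(O(K^{1/3}\log^{4/3}(K/\epsilon))\big).$$

Appendix A.3 proves these bounds.

## 5 Proposed Algorithm

### 5.1 Anchor-and-Certify Algorithm

The algorithm adds anchors until every slate is certified. It is not given the model class, the types or the width.

> **Algorithm 1: Anchor-and-Certify**
>
> **Input:** $\epsilon,\delta$. Initialize $\mathcal A=\{\emptyset\}$.
>
> For $t=1,2,\ldots$:
> 1. Set $\eta=1/t$ and $n_t=\lceil t^2\log(2^{K+2}Kt^2/\delta)\rceil$.
> 2. For each $a\in[K]$ and $Q\in\mathcal Q(\mathcal A)$, play $Q\cup\{a\}$ for $n_t$ fresh rounds. Let $\widetilde W_a(Q)$ be the fraction won by $a$.
> 3. Compute $\widehat W$ by (1). If every slate is certified, return $\widehat W$.
> 4. Otherwise, select an uncertified slate and add all its prefixes to $\mathcal A$.

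**Theorem 8 (Sample complexity of Anchor-and-Certify).** Algorithm 1 $(\epsilon,\delta)$-learns the model in $T_0\log(1/\delta)$ rounds, where $T_0$ is bounded as follows:

| Model | Bound on $T_0$ |
|---|---|
| Independent | $K^{O(\log(1/\epsilon))}$ |
| $M$-mixture | $\min\{K^{O(M\log(1/\epsilon))},\ M^{O(1)}K^{O(\log(K/\epsilon))}\}$ |
| Arbitrary | $\exp(O(K^{1/3}\log^{4/3}(K/\epsilon)))$ |

Together, Theorems 2 and 8 answer the question in the introduction. For mixtures and large $K$, they also give the sample complexity $K^{\Theta(\log(1/\epsilon))}$ throughout the range
$$e^{-K^{1/8}}\le\epsilon\le1/K,\qquad \log^2(1/\epsilon)\le M\le K^{\log(1/\epsilon)}.$$

## A Missing Proofs

### A.1 Proof of the Lower Bound

Throughout this subsection, $K$ is sufficiently large.

#### A.1.1 Reduction to a Hidden Set

In the null model $P_0$, all rewards are independent and uniform on $[0,1]$. For each $m$-subset $H\subseteq[K]$, we construct a model $P_H$. Let $\Delta(H,S)$ be the total variation distance between the winner distributions of $P_0$ and $P_H$ on $S$. We establish two properties:

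- **Separation.** For each $H$, some winning probability differs by more than $2\epsilon$ between $P_0$ and $P_H$.
- **Hiding.** For each $S$ and uniformly random $H$, we have $\mathbb E_H\Delta(H,S)\le K^{-m/2}/3$.

Suppose an algorithm learns all these models in $T$ rounds. Let $E$ be the event that it stops within $T$ rounds with an output accurate for $P_0$. Separation gives $P_0(E)\ge2/3$ and $P_H(E)\le1/3$.

Couple the two runs using the same internal randomness, and couple each observation maximally while the histories agree. Writing $S^{(t)}$ for the slate in round $t$, we obtain
$$\frac13\le\mathbb E_0\sum_{t\le T}\Delta(H,S^{(t)}),$$
where terms after stopping are zero. Averaging over $H$ gives $T\ge K^{m/2}$.

#### A.1.2 A Family of Perturbations

Identify $H$ with $[m]$. Give arm $i\in H$ the CDF $x+g_i(x)$ on $[0,1]$, and leave the other arms uniform. We use perturbations $g_i=v_i\Psi$ with three properties:

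- $\Psi$ is Lipschitz and vanishes outside $(0,1/2)$.
- $v_i$ is piecewise constant and jumps only at zeros of $\Psi$.
- $|g_i'|\le1$ almost everywhere.

These are valid continuous CDFs, and $|g_i|\le1$. Write $g_B=\prod_{i\in B}g_i$. For $a\in B$, the common factor $\Psi$ implies $g_a'g_{B\setminus\{a\}}=g_B'/|B|$ almost everywhere.

Let $s=|S|$ and $a\in S$, and put $g_k=0$ for $k\notin H$. Expand
$$W_a(S)=\int_0^1(1+g_a')\prod_{k\in S\setminus\{a\}}(x+g_k)\,dx$$
and integrate the terms containing $g_a'$ by parts. This gives
$$W_a(S)-\frac1s=\sum_{\substack{B\subseteq S\cap H\\0<|B|<s}}c_{a,B}I_B,\qquad I_B=\int_0^{1/2}x^{s-1-|B|}g_B(x)\,dx.\tag{2}$$
Here $c_{a,B}=1$ for $a\notin B$, and $c_{a,B}=-(s-|B|)/|B|$ for $a\in B$. In particular, $\Delta(H,S)\le s\sum_B|I_B|$. For a mixture of such models, these statements hold with $I_B$ averaged over components.

The term $B=H$ occurs with probability at most $(s/K)^m$, and $|I_H|\le2^{m-s}$. Its contribution to $\mathbb E_H\Delta(H,S)$ is at most
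$$\frac{2^ms^{m+1}2^{-s}}{K^m}\le\frac{2^m(m+1)^{m+1}}{K^m}\le\Big(\frac{8m^2}{K}\Big)^m\le(8K^{-3/4})^m.$$
Thus hiding holds whenever the proper subsets of $H$ contribute at most $K^{-m}$.

#### A.1.3 Mixtures

Apply Lemma 9 with $b=1$. Let $\Psi(x)=\min\{x,1/2-x\}$ on $[0,1/2]$. Component $\alpha$ has weight $w_\alpha$ and perturbations $g_i=v_i(\alpha)\Psi$.

The averaged $I_B$ vanishes for every nonempty proper subset $B$ of $H$. Hence hiding holds. On $S=H\cup\{a\}$ with $a\notin H$, equation (2) gives
$$\Big|W_a(S)-\frac1s\Big|\ge\frac{(4e)^{-m}}{m+1}\cdot\frac{4^{-m}}{2(m+1)}>2C^{-m}$$
for large $C$. This proves part 2.

#### A.1.4 Independent Models

We replace the mixture by a rapid oscillation along the reward axis. Apply Lemma 9 with $b=1/m$, so that $w_\alpha\ge1/(11m^2)$.

Split $[0,1)$ into intervals of lengths $w_\alpha$. On interval $\alpha$, let $v=v(\alpha)$, and let $\psi$ be the symmetric tent of height one that vanishes at both endpoints. Extend $v$ and $\psi$ with period one. Set
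$$r=\lceil m\log K\rceil^2,\quad f=72r^4,\quad \kappa=\frac1{1600r^5},\quad \phi(x)=(8x(1-2x))^r.$$
On $[0,1/2]$, define
$$g_i(x)=\kappa\,\phi(x)\,\psi(fx)\,v_i(fx).$$
Since $m^2\le r$, we have $|g_i'|\le\kappa(8r+22m^2f)\le1$.

Let $h_B=\psi^{|B|}\prod_{i\in B}v_i$. Its mean over a period is
$$\bar h_B=\frac1{|B|+1}\sum_\alpha w_\alpha\prod_{i\in B}v_i(\alpha).$$
This vanishes for nonempty proper $B$, while $|\bar h_H|\ge(4em)^{-m}/(m+1)^2$.

Put $j=s-1-|B|$. If $j>r$, then $|I_B|\le2^{-r}$. Otherwise, consider $P(x)=x^j\phi(x)^{|B|}$. It has degree at most $3r^2$, is bounded by one on $[0,1/2]$, and vanishes to order at least $r$ at both endpoints. Lemma 12 gives $\|P^{(r)}\|_\infty\le(36r^4)^r$.

Each successive mean-zero periodic antiderivative of $h_B-\bar h_B$ is bounded by $2$. Indeed, it has a zero, period one, and a derivative bounded by $2$. Integrating by parts $r$ times therefore gives
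$$\Big|I_B-\kappa^{|B|}\bar h_B\int_0^{1/2}P\Big|\le\Big(\frac{36r^4}{f}\Big)^r=2^{-r}.\tag{3}$$
The proper subsets contribute at most $K2^{m-r}\le K^{-m}$, which proves hiding.

For separation, take $S=H\cup\{a\}$ with $a\notin H$. If $|4x-1|\le1/(2r)$, then $\phi(x)^m\ge1-m/(4r)\ge1/2$. Hence $\int_0^{1/2}\phi^m\ge1/(8r)$. Equations (2) and (3) give
$$\Big|W_a(S)-\frac1s\Big|\ge\frac{\kappa^m(4em)^{-m}}{8r(m+1)^2}-2^{m-r}.$$
The first term is at least $r^{-O(m)}$. Since $m\le\sqrt r$, the second is at most half of the first. The difference exceeds $2(m\log K)^{-Cm}$ for large $C$. This proves part 1. ∎

### A.2 Proof of the Anchor Certificate

We first treat an independent model. Fix an arm $a$, a slate $S\ni a$ and an anchor $A$.

**Step 1. A lower bound of small cost.** Write $Y=|z\cap S|$ and $Y'=|z\cap A|$. With $q_L$ from Lemma 10, define
$$g(z)=\mathbb I(Y'\le L)\,q_L(Y).$$
Then $g\le\chi_S$ pointwise. We have the expansions
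$$\mathbb I(Y'\le L)=\sum_{B\subseteq A,\,|B|\le L}\chi_{A\setminus B}\prod_{k\in B}(1-\chi_{\{k\}}),$$
$$q_L(Y)=\sum_{B\subseteq S,\,|B|\le C_1L}c_{|B|}\prod_{k\in B}(1-\chi_{\{k\}}),$$
where $c_j$ is the $j$th forward difference of $q_L$ at zero. Lemma 10 gives $|c_j|\le(1+9/8)^j\le3^j$.

The absolute coefficients of the two expansions sum to at most $(1+2K)^L$ and $(1+6K)^{C_1L}$, respectively. Every set in their product differs from $A$ in at most $d$ elements. Thus $g$ has cost at most $\Gamma$, and
$$0\le\chi_S-g\le\min\{(9/8)^Y,\Gamma\}.\tag{4}$$

**Step 2. The conditional gap.** Define the nonincreasing function
$$\lambda_S(x)=\sum_{k\in S\setminus\{a\}}\mathbb P(R_k>x).$$
Write $\lambda=\lambda_S(x)$, $\lambda'=\lambda_A(x)$ and $G(x)=\mathbb E[(\chi_S-g)(Z_a)\mid R_a=x]$. Pointwise,
$$\chi_S-g\le(4/5)^L\chi_S\,(5/4)^{Y'}+(2/e)^L2^{-Y'}(9/8)^Y.$$
Given $R_a=x$, the events $\{k\in Z_a\}$ are independent. Both expectations therefore factor over arms. An arm in $A\cap S$ that beats $x$ with probability $y$ contributes $1-7y/16\le e^{y/8-y/2}$ to the second product. Since $(2/e)^L\le(4/5)^L\le\epsilon/300$, we obtain
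$$G(x)\le\frac\epsilon{300}\big(e^{-\lambda+\lambda'/4}+e^{\lambda/8-\lambda'/2}\big).\tag{5}$$

Let $J$ be the least nonnegative integer with $e^{2^J/4}\ge200K2^L\Gamma/\epsilon$. Then $2^J=O(L\log K)$. Divide $[0,\infty)$ into the bands
$$[0,1),\ [1,2),\ \ldots,\ [2^{J-1},2^J),\ [2^J,\infty).$$
There are three cases.

- If $\lambda,\lambda'$ share a bounded band, then $\lambda'\le2\lambda+1$ and $\lambda\le2\lambda'+1$. Equation (5) gives $G(x)\le\epsilon e^{-\lambda/8}/100$.
- If both lie in the top band, then $G(x)\le e^{-\lambda}+\Gamma2^Le^{-\lambda'/2}\le\epsilon/(100K)$.
- Otherwise, some endpoint $2^j$ of the band containing $\lambda$ separates them. Equation (4) gives $G(x)\le\min\{e^{\lambda/8},\Gamma\}\le e^{2^j/4}$.

Put $u_j(S)=\mathbb P(\lambda_S(R_a)<2^j)$. The sets $\{\lambda_S<2^j\}$ and $\{\lambda_A<2^j\}$ are upward closed, so they are nested. Their symmetric difference has probability $|u_j(S)-u_j(A)|$.

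Let $\omega_a(S)$ be the least integer power of two that is at least $\mathbb Ee^{-\lambda_S(R_a)/8}+1/K$. The three cases imply
$$\mu_a(\chi_S-g)\le\frac{\epsilon\,\omega_a(S)}{100}+\sum_{j=0}^Je^{2^j/4}|u_j(S)-u_j(A)|.\tag{6}$$

**Step 3. Counting types.** The $a$-type of $S$ consists of $\omega_a(S)$ and the integers
$$\Big\lfloor\frac{100e^{2^j}u_j(S)}{\epsilon\,\omega_a(S)}\Big\rfloor,\qquad j=0,\ldots,J.$$
If $A$ and $S$ have the same type, then (6) and $\sum_{j\ge0}e^{-3\cdot2^j/4}<1$ give
$$\mu_a(\chi_S-g)\le\epsilon\,\omega_a(S)/50.\tag{7}$$

We have $\omega_a(S)\in[1/K,2]$, and Markov's inequality gives $u_j(S)\le e^{2^j/8}\omega_a(S)$. The number of types is therefore at most
$$(\log_2K+2)(101/\epsilon)^{J+1}e^{2^{J+2}}=K^{O(L)}.$$
Here we used $L\le K$ to obtain $J=O(\log K)$.

**Step 4. Summing over winners.** As $a$ ranges over $S$, the count $|Z_a\cap S|$ takes each value $0,\ldots,|S|-1$ exactly once. Conditional Jensen's inequality gives
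$$\sum_{a\in S}\omega_a(S)\le2\Big(1+\sum_{a\in S}\mathbb Ee^{-|Z_a\cap S|/8}\Big)\le2\Big(1+\frac1{1-e^{-1/8}}\Big)\le20.$$
Choose a matching anchor separately for each $a$. The gaps in (7) sum to at most $0.4\epsilon$. Lemma 3 gives $\widehat W_a(S)\ge\mu_ag-2\eta\Gamma$, and hence
$$\sum_{a\in S}\widehat W_a(S)\ge1-0.4\epsilon-2K\eta\Gamma\ge1-\epsilon.$$

For an $M$-mixture, define the type as the tuple of types in its components. The function $g$ does not depend on the component. Averaging the bound $0.4\epsilon$ over components proves the same conclusion. ∎

### A.3 Proof of the Width Bounds

Fix $a$. Any polynomial of degree $D$ in $|z\cap S|$ lies in the span of $\{\chi_B:|B|\le D\}$. This span has dimension at most $(K+1)^D$ and does not depend on $S$.

**Mixtures.** Define $\lambda_S$ within each component as above. Partition the probability space according to the component and $\lfloor\lambda_{[K]}(R_a)\rfloor$. There are at most $MK$ cells. Every summand of $\lambda_{[K]}$ is nonincreasing, so every $\lambda_S$ varies by at most one within a cell.

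Let $r=\lceil2\log(1/\sigma)\rceil$. On a cell where $\lambda_S\ge r$ throughout, approximate $\chi_S$ by zero. The conditional mean squared error is at most $e^{-r}$.

On every other cell, $\lambda_S\le r+1$ throughout. There we use $q_r(|Z_a\cap S|)$. Lemma 10 and conditional independence bound the mean squared error by
$$e^{-2r+17(r+1)/64}\le e^{-r}\le\sigma^2.$$
Thus $\operatorname{wd}(\sigma)\le MK(K+1)^{C_1r}$.

**Arbitrary models.** Fix an integer $n\ge1$. For $I,S\subseteq[K]$, let
$$E(I,S)=\{z:z\cap S=\emptyset,\ |z\cap I|>n\}.$$
A sample of $\lceil4K/\sigma^2\rceil$ sets from $\mu_a$ misses any given event of probability above $\sigma^2/2$ with probability at most $e^{-2K}$. There are $4^K$ pairs $(I,S)$. Hence some family $\mathcal N$ of at most this size meets every $E(I,S)$ of probability above $\sigma^2/2$.

Given $S$, start from $I=[K]$. While there is a set $z\in\mathcal N\cap E(I,S)$, replace $I$ by $I\setminus z$. This takes at most $K/n$ steps and preserves $S\subseteq I$. At termination, $\mu_a(E(I,S))\le\sigma^2/2$. Over all $S$, at most $(|\mathcal N|+1)^{K/n}$ final sets $I$ occur.

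Take $p$ from Lemma 11 with $r=\lceil\log(2/\sigma)\rceil$. Approximate $\chi_S$ by
$$\mathbb I(|z\cap I|\le n)\,p(|z\cap S|).$$
Where the indicator equals one, the error is at most $e^{-r}$. Elsewhere, the error is the indicator of $E(I,S)$. The mean squared error is therefore at most $\sigma^2$.

Writing $\ell=\log(K/\epsilon)$, we obtain
$$\log\operatorname{wd}(\sigma)=O\big(K\ell/n+\sqrt{n\ell}\log K\big).$$
The choice $n=\lceil(K^2/\ell)^{1/3}\rceil$ makes this $O(K^{1/3}\ell^{4/3})$. ∎

### A.4 Proof of the Upper Bound

Condition on the history before iteration $t$. Hoeffding's inequality and a union bound over at most $K2^K$ estimates show that $1/t$-accuracy fails with probability at most $\delta/(2t^2)$. Thus all iterations are accurate with probability at least $1-\delta$. We work on this event, on which Lemma 3 makes any returned output correct.

Iteration $t$ has at most $Kt$ anchors and at most $(Kt)^2(K+1)^d$ measured sets. The first $\tau$ iterations therefore use at most
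$$(K\tau)^{O(1)}(K+1)^d\log(1/\delta)\tag{8}$$
rounds. We bound the stopping iteration $\tau$ in two ways.

**By types.** Suppose the model is an $M$-mixture and $L\le K$. By Theorem 4, each nonterminal iteration $t\ge4K\Gamma/\epsilon$ adds an anchor of a previously unrepresented $a$-type, for some $a$. Hence $\tau\le K^{O(ML)}$.

If $L>K$, every subset is measured, and Lemma 3 gives $\tau\le\lceil2K/\epsilon\rceil$. In either case, (8) is at most $K^{O(M\log(1/\epsilon))}\log(1/\delta)$.

**By width.** For the analysis, maintain an initially empty list $\mathcal B_a$ for each arm. We append only sets whose residual against the current list exceeds $9\sigma^2$. Lemma 13 keeps each list's length at most $N$.

Consider a nonterminal iteration $t\ge6N/\sigma^2$. By Theorem 6, the selected slate has a prefix with residual above $9\sigma^2$ for some $a$. This prefix becomes an anchor, and we append it to $\mathcal B_a$. Consequently,
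$$\tau\le\lceil6N/\sigma^2\rceil+KN.$$
Lemma 7 and (8) give the remaining bounds. ∎

## B Supporting Technical Results

### B.1 Moment Matching with Controlled Weights

Chen and Moitra (2019) match multilinear moments using quadratically many components. We give a construction with the lower bound on component weights needed in Appendix A.1.4.

**Lemma 9.** Let $m\ge1$ be an integer and $b\in(0,1]$. There are $(m+1)^2$ vectors $v(\alpha)\in[-1,1]^m$ and probabilities $w_\alpha\ge be^{-bm}/(2(m+1))$, summing to one, such that
$$\sum_\alpha w_\alpha\prod_{i\in B}v_i(\alpha)=0\qquad(\emptyset\ne B\subsetneq[m])$$
and
$$\Big|\sum_\alpha w_\alpha\prod_{i=1}^mv_i(\alpha)\Big|\ge\frac{(b/(4e))^m}{m+1}.$$

*Proof.* Draw $j$ uniformly from $\{0,\ldots,m\}$, and generate coordinates in order. With probability $1/(1+b)$, set the current coordinate to $bj/m$ and continue. Otherwise, set it to $-j/m$, set all later coordinates to zero, and stop.

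There are $(m+1)^2$ outcomes. Each coordinate has conditional mean zero given the past. Hence every nonempty product of distinct coordinates has mean zero.

For each $j$, multiply the probability of the outcome that never stops by
$$1+(-1)^j\binom mj2^{-m}\in[1/2,3/2].$$
This changes the expectation of a product of $n$ distinct coordinates by
$$\frac{(2+2b)^{-m}}{m+1}\sum_{j=0}^m(-1)^j\binom mj(bj/m)^n.$$
The sum vanishes for $0\le n<m$, so in particular the total mass remains one. For $n=m$, its absolute value is $b^mm!/m^m\ge(b/e)^m$. The weight bound follows from $(1+b)^{-m}\ge e^{-bm}$. ∎

### B.2 A One-Sided Polynomial with Slow Growth

**Lemma 10.** There is an integer $C_1$ such that, for every integer $r\ge1$, some polynomial $q_r$ of degree at most $C_1r$ satisfies $q_r(0)=1$ and
$$-e^{-r}(9/8)^y\le q_r(y)\le0\qquad(y=1,2,\ldots).$$

*Proof.* Apply Lemma 11 with accuracy parameter $r+2$ and $n=c^2(r+2)$, for a large integer constant $c$. The resulting polynomial $p$ has degree $D\le C_0n/c$. Choose $c$ so that $D\le n$ and $100^De^{r+2}\le e^{n/50}$.

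For $j\le D$, the $j$th forward difference of $p$ at zero has absolute value at most $2^j$. For integers $y>n$, Newton's formula gives
$$|p(y)|\le\sum_{j\le D}2^j\binom yj\le100^D(1+1/50)^y\le e^{-r-2+y/25}.$$
The final bound also holds for $1\le y\le n$.

Set $q_r(y)=(1-y)p(y)^2$. Since $y\le50e^{y/50}$,
$$|q_r(y)|\le50e^{-2r-4}e^{y/10}\le e^{-r}(9/8)^y.\qquad∎$$

## C Technical Lemmas

**Lemma 11 (Small-error approximation of OR; Buhrman et al., 1999).** There is a constant $C_0$ such that, for all integers $n,r\ge1$, some real polynomial $p$ of degree at most $C_0\sqrt{nr}$ satisfies $p(0)=1$ and $|p(y)|\le e^{-r}$ for $y=1,\ldots,n$.

This is the symmetrized form of their bound, rescaled to equal one at zero.

**Lemma 12 (Markov's polynomial inequality).** A real polynomial $P$ of degree at most $D$ satisfies $\|P'\|_\infty\le4D^2\|P\|_\infty$, where both norms are taken on $[0,1/2]$.

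The last lemma is a standard log-determinant argument; see Vakili et al. (2021).

**Lemma 13 (Length of a large-residual sequence).** Let $\sigma\in(0,1)$. Let $f_1,\ldots,f_j$ be vectors of norm at most one in a Hilbert space, each within distance $\sigma$ of a fixed $n$-dimensional subspace, where $n\ge1$. Suppose that, for every $i$,
$$\rho_i:=\min_c\Big\{\Big\|f_i-\sum_{l<i}c_lf_l\Big\|^2+\sigma^2\|c\|_2^2\Big\}>9\sigma^2.$$
Then $j\le7n\log(1/\sigma)$.

*Proof.* Let $G$ be the Gram matrix. Successive Schur complements give
$$\det(I+G/\sigma^2)=\prod_i(1+\rho_i/\sigma^2)\ge10^j.$$
Projection onto the subspace writes $G=G_1+G_2$. Both terms are positive semidefinite, with $\operatorname{rank}G_1\le n$, $\operatorname{tr}G_1\le j$ and $\operatorname{tr}G_2\le j\sigma^2$. Concavity of the log-determinant gives
$$j\log10\le n\log\Big(1+\frac j{n\sigma^2}\Big)+j\le2j+2n\log(1/\sigma).$$
Since $2/(\log10-2)<7$, the claim follows. ∎

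## D Limitations

1. The guarantees concern sample complexity. Solving (1) and searching for an uncertified slate may take time exponential in $K$. The algorithm also needs access to large slates.
2. For independent models, the upper and lower exponents differ by a factor $O(\log\log(K/\epsilon))$ in the range stated after Theorem 2. We do not determine the best polynomial exponent at fixed $\epsilon$.
3. For arbitrary dependence, we improve the upper bound but do not decide whether polynomially many rounds suffice at fixed accuracy.
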